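\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
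\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\hb}{\widehat{\bbeta}}
\newcommand{\ob}{\overline{\bbeta}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathcal P}{\longrightarrow}}
\def\qed{\hfill$\Box$\medskip}

\begin{document}
\baselineskip=17pt

\begin{center}
{\Large\bf A short proof of asymptotic normality for the marginal\\[3pt]
model with subgroup auxiliary information}

\vspace{4mm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}

He, Duan, Zhang and Li (2018) estimate a marginal model by adding known subgroup means to the quadratic inference function, and their main theorem states that the estimator is asymptotically normal. We give a short proof. It compares the criterion at two points, the estimator and the solution of a linear least squares problem, and this one inequality gives both the rate and the limit law. Neither the criterion nor its weight matrix is differentiated, and no preliminary rate is needed. The $\chi^2$ limit of the test statistic follows in a few lines.

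Read literally, the original conditions do not imply the theorem, as two counterexamples show. We add one local first-moment condition. The stated limit then holds if and only if the estimator lies, with probability tending to one, in the neighborhood on which the original conditions are imposed. Both requirements are automatic in linear models and in smooth models with bounded covariates.

\vspace{5mm}
\noindent{\it Key words:} Asymptotic normality; Auxiliary information; Continuous updating; Generalized method of moments; Least squares; Quadratic inference function.

\section{Introduction}

A marginal model (Liang and Zeger, 1986) specifies the mean and variance of each measurement on a subject and leaves their correlation free. Qu et al.\ (2000) fitted it by the quadratic inference function (QIF), which combines several estimating equations through the generalized method of moments (GMM) of Hansen (1982). He et al.\ (2018) appended equations expressing that the mean response is known in certain subgroups. Their main theorem says that the resulting estimator is asymptotically normal and that the information matrices of the two sets of equations add.

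When the GMM weight matrix does not depend on the parameter, normality follows quickly from the first-order condition (Newey and McFadden, 1994, Section 3.3). Here the weight does depend on the parameter, as in the continuously updated estimator of Hansen et al.\ (1996), and its derivatives enter that condition. He et al.\ (2018) worked with the gradient and Hessian of the criterion. Pilla and Loader (2005) did so for the QIF. They also pointed out, in discussing Qu et al.\ (2000), that Taylor's theorem alone does not control the remainder as the sample grows. Newey and Smith (2004) treated continuous updating as a saddle point problem with an additional vector of multipliers.

The closest earlier argument is that of Pakes and Pollard (1989, Theorem 3.3 and Lemma 3.5). Starting from consistency, they first prove the rate $n^{-1/2}$. They then use this rate to compare the estimator with the minimizer of a linearized criterion, and a separate lemma transfers the result to random, parameter-dependent weights. Quadratic expansions whose remainder grows with the distance from the true value are also familiar; Andrews (1999), for example, uses them to obtain the rate before the limit law.

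In this paper we keep the comparison point of Pakes and Pollard and dispense with the rate step and the transfer lemma. We measure the approximation error against the squared distance from the comparison point. The error, including the part due to the varying weight, is then absorbed by the very quantity we wish to bound. The only limit theorems of probability in the proof are the ordinary law of large numbers and central limit theorem.

Section 2 gives the model and the theorems. Section 3 shows why the original statement needs a correction, and Section 4 contains some remarks. The conditions and the proofs of the results of Section 2 are collected in the Appendix.

\section{Main Results}

\subsection{Marginal Model and Auxiliary Information}

Let $\bZ_i=(\bX_i,\bY_i)$, $i=1,\dots,n$, be independent copies of $\bZ=(\bX,\bY)$, where $\bY$ is a $q$-vector of responses and $\bX$ is a $q\times p$ covariate matrix with rows $\bX_{(j)}^T$. Given a link $h$, a positive variance function $v$ and a scale $\psi>0$, define $\bmu(\bbeta)$ and $\bA(\bbeta)$ by
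\[
h\{\mu_j(\bbeta)\}=\bX_{(j)}^T\bbeta,\qquad
\bA(\bbeta)=\mathrm{diag}\big[\psi v\{\mu_j(\bbeta)\}\big].
\]
At the true value $\bbeta_0$ we have $\E(\bY\mid\bX)=\bmu(\bbeta_0)$, and $\bA(\bbeta_0)$ holds the marginal conditional variances. Write $\dot\bmu=\partial\bmu/\partial\bbeta^T$. For known basis matrices $\bM_1,\dots,\bM_L$, let $\bD(\bbeta)$ be the $pL\times q$ matrix that stacks the blocks $\dot\bmu^T\bA^{-1/2}\bM_l\bA^{-1/2}$. The QIF score is
\[
\bS(\bbeta,\bZ)=\bD(\bbeta)\{\bY-\bmu(\bbeta)\}.
\]
The auxiliary information consists of the means $\bphi_k=\E(\bY\mid\bX\in\Omega_k)$ for a partition $\Omega_1,\dots,\Omega_K$ of the covariate space. Let $\bPsi(\bbeta,\bX)$ stack the vectors
\[
I(\bX\in\Omega_k)\{\bmu(\bbeta)-\bphi_k\},\qquad k=1,\dots,K.
\]
Both $\bD$ and $\bPsi$ depend on the data through $\bX$ only.

\subsection{GMM Estimator with Auxiliary Information}

Put $\bg(\bbeta,\bZ)=(\bS^T,\bPsi^T)^T$ and
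\[
\bg_n(\bbeta)=\frac1n\sum_{i=1}^n\bg(\bbeta,\bZ_i),\qquad
\bSigma_n(\bbeta)=\frac1n\sum_{i=1}^n\bg(\bbeta,\bZ_i)\bg(\bbeta,\bZ_i)^T .
\]
The estimator $\hb$ is any measurable minimizer of
\[
Q_n(\bbeta)=\bg_n(\bbeta)^T\bSigma_n(\bbeta)^{-1}\bg_n(\bbeta)
\]
over the parameter space $\Theta\subset\mathbb R^p$. Where $\bSigma_n$ is singular we use its Moore--Penrose inverse; note that $\bg_n$ always lies in the range of $\bSigma_n$.

\subsection{Large sample properties}

With all functions evaluated at $\bbeta_0$, let
\[
\bSigma_1=\E(\bS\bS^T),\qquad \bSigma_2=\E(\bPsi\bPsi^T),\qquad \bB_1=-\E(\bD\dot\bmu),
\]
and let $\bB_2$ stack the blocks $\E\{I(\bX\in\Omega_k)\dot\bmu\}$. Set $\bB=(\bB_1^T,\bB_2^T)^T$, $\bSigma_0=\mathrm{diag}(\bSigma_1,\bSigma_2)$ and
\[
\bJ=\bB^T\bSigma_0^{-1}\bB=\bB_1^T\bSigma_1^{-1}\bB_1+\bB_2^T\bSigma_2^{-1}\bB_2 .
\]
As in the original statement, $\bJ$ is understood to be invertible.

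Conditions C1--C5 in the Appendix are those of He et al.\ (2018). They control $\bg_n$ and $\bSigma_n$ on a set $V\subset\Theta$ that is a neighborhood of $\bbeta_0$ in $\mathbb R^p$. The added Condition C6 asks that the difference quotients of $\bg(\cdot,\bZ)$ at $\bbeta_0$ have an integrable bound.

\begin{theorem}\label{thm1}
Assume C1--C6. Then
\begin{equation}\label{limit}
n^{1/2}(\hb-\bbeta_0)\toD
N_p\left\{\bzero,\big(\bB_1^T\bSigma_1^{-1}\bB_1+\bB_2^T\bSigma_2^{-1}\bB_2\big)^{-1}\right\}
\end{equation}
if and only if $\Pr(\hb\in V)\to1$. In particular, (\ref{limit}) holds when $Q_n$ is minimized over $V$.
\end{theorem}

Because $\bJ\geq\bB_1^T\bSigma_1^{-1}\bB_1$, the variance in (\ref{limit}) is at most the QIF variance $(\bB_1^T\bSigma_1^{-1}\bB_1)^{-1}$ whenever the latter exists.

For testing, split $\bbeta=(\bgamma^T,\blambda^T)^T$ with $\bgamma\in\mathbb R^{p_1}$, and let $\widetilde\bbeta$ minimize $Q_n$ over the part of $\Theta$ on which $\bgamma=\bgamma_0$.

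\begin{theorem}\label{thm2}
Assume C1--C6, let $\bgamma_0$ be the true value of $\bgamma$, and suppose that $\hb$ and $\widetilde\bbeta$ lie in $V$ with probability tending to one. Then $n\{Q_n(\widetilde\bbeta)-Q_n(\hb)\}\toD\chi^2_{p_1}$.
\end{theorem}

In the most common models nothing has to be added to the original conditions. Case (a) below is the form of model used in the numerical work of He et al.\ (2018).

\begin{corollary}\label{cor}
The limits in Theorems \ref{thm1} and \ref{thm2} hold under C1--C6 if $\E\sup_{\bbeta\in\Theta}\|\bg(\bbeta,\bZ)\|<\infty$. They hold under C1--C5 alone in each of the following cases:
\begin{enumerate}
\item[(a)] $h$ is the identity and $v$ is constant;
\item[(b)] $\bX$ is bounded, and the linear predictors for $\bbeta\in\Theta$ stay in a compact interval on which $h^{-1}$ is of class $C^2$ and $v\circ h^{-1}$ is positive and of class $C^1$.
\end{enumerate}
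\end{corollary}

\section{Counterexamples}

The proofs of the theorems do not use this section. Its purpose is to show that C6 cannot be deleted from Theorem \ref{thm1}, and that $\Pr(\hb\in V)\to1$ does not follow from C1--C6. In both examples $p=K=L=1$, $\bM_1$ is the identity, $\psi v\equiv1$, and $\epsilon$ is a fair random sign independent of the covariates.

\subsection{The limit can fail without C6}

Let $q=2$, $\Theta=V=[1/2,3/2]$, $\beta_0=1$ and $t=\beta-1$. Define
\[
f_0(t)=t,\qquad f_k(t)=t+t^3(t^2+16^{-2k})^{-5/4},\quad k\geq1 .
\]
Then $f_k'(0)=1$, and for $0<|t|\leq1/2$,
\[
|f_k(t)|\leq2|t|^{1/2}<3/2,\qquad 1\leq f_k'(t)\leq4|t|^{-1/2},\qquad |f_k(t)f_k'(t)|\leq 8 .
\]
Choose a smooth inverse link with positive derivative such that $h^{-1}(s)=s-1$ for $s\leq3/2$, and $h^{-1}(4^k\beta)=3k+f_k(t)$ for $\beta\in\Theta$ and $k\geq1$. This is possible because the prescribed pieces have separated domains and separated ranges, in the same order.

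A subject has type $k\geq0$ with probability $\pi_k=2^{-k-1}$. Let $\bX=(1,0)^T$ for type $0$ and $\bX=(4^k,4^k)^T$ for type $k\geq1$, and let $\bY=\bmu(\beta_0)+(\epsilon,-\epsilon)^T$. Then
\[
\begin{array}{lll}
k=0: & \bmu=(t,-1)^T, & S=\epsilon-t,\\[2pt]
k\geq1: & \bmu=\{3k+f_k(t)\}(1,1)^T,\quad & S=-2f_k(t)f_k'(t).
\end{array}
\]
The first coordinate of $\E\bPsi$ is $f(t)=\sum_k\pi_kf_k(t)$, and $f(t)/t\geq1$, so C1 holds. We have $\Sigma_1=1/2$ and $B_1=-3/2$. The matrix $\bSigma_2$ is finite, and it is positive definite because $(0,-1)$, $(3,3)$ and $(6,6)$ are not collinear. Thus C2 holds and $J>0$, while C3 is trivial.

The difference $\bg(\beta,\bZ)-\bg(\beta_0,\bZ)$ is bounded by a constant $C$ and depends on $\bZ$ only through the type. Hence the uniform law (U) quoted in the Appendix gives C4. If $\widehat\pi_k$ is the sample proportion of type $k$, then
\[
\sup_{\beta\in\Theta}\|\bg_n(\beta)-\E\bg(\beta,\bZ)\|
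\leq\|\bg_n(\beta_0)\|+C\sum_k|\widehat\pi_k-\pi_k|=O_p(n^{-1/2}),
\]
since $\E|\widehat\pi_k-\pi_k|\leq(\pi_k/n)^{1/2}$. This gives C5.

Inequality (\ref{small}) of the Appendix, which does not rely on C6, shows that $\bg_n(\widehat\beta)=O_p(n^{-1/2})$. Therefore $f(\widehat\beta-1)=O_p(n^{-1/2})$, and in particular $\widehat\beta\toP1$. But for $16^{-k}\leq|t|<16^{1-k}$,
\[
f(t)/t\geq\pi_k\,t^2(2t^2)^{-5/4}\geq2^{k-5},
\]
so $f(t)/t\to\infty$ as $t\to0$. It follows that $n^{1/2}(\widehat\beta-\beta_0)\toP0$. Thus (\ref{limit}) fails, although C1--C5 hold with $V=\Theta$.

\subsection{The global minimizer can leave $V$}

Let $q=1$, $h=\log$, $\Theta=[-2,1]$, $\beta_0=-1$ and $V=[-3/2,-1/2]$. Let $1/X$ be uniform on $(0,1)$ and $Y=e^{-X}+\epsilon$, so that
\[
\bg(\beta,\bZ)=\big(Xe^{\beta X}(Y-e^{\beta X}),\ e^{\beta X}-\E e^{-X}\big)^T .
\]
Condition C1 holds because $\E e^{\beta X}$ is strictly increasing for $\beta\leq0$ and infinite for $\beta>0$. On $V$ the function $\bg$ and its derivative are bounded, and $\Sigma_1$, $\Sigma_2$ and $B_2$ are positive. With (U), this gives C2--C6 and $J>0$. Formula (\ref{minimum}) of the Appendix, applied with $V$ as the parameter space, gives $n\min_VQ_n\toD\chi^2_1$.

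Now label the sample so that $X_1>\dots>X_n$, and put $\bu_i=\bg(1,\bZ_i)$. The vector $n(1/X_1,1/X_2,1/X_3)$ converges in distribution to the first three points of a unit Poisson process. Hence, in probability, $X_2\to\infty$, $X_1-X_2\to\infty$ and $ne^{X_3-X_2}\to0$. From the formula for $\bg$,
\[
|\det(\bu_1,\bu_2)|=\{1+o_p(1)\}X_1e^{2X_1+X_2},\qquad
|\det(\bu_j,\bu_i)|\leq4X_1e^{2X_1+X_3}\quad(j\leq2<i).
\]
By Cramer's rule, $\bs=\sum_i\bu_i$ equals $c_1\bu_1+c_2\bu_2$ with $c_1,c_2\toP1$. Consequently
\[
nQ_n(1)=\bs^T\Big(\sum_i\bu_i\bu_i^T\Big)^{-1}\bs
\leq\bs^T(\bu_1\bu_1^T+\bu_2\bu_2^T)^{-1}\bs=c_1^2+c_2^2\toP2,
\]
and $\liminf_n\Pr(\widehat\beta\notin V)\geq\Pr(\chi_1^2>2)>0$.

\section{Discussion}

Both theorems rest on expansion (\ref{key}) of the Appendix, which is valid along every consistent sequence, however slowly it converges. This is why no rate has to be proved first. The weight matrix enters the expansion only through its limit at $\bbeta_0$, so its derivatives play no part. Nor is the saving over Pakes and Pollard (1989) bought with smoothness: the comparison is unchanged if (\ref{linear}) carries a further error $o_p(n^{-1/2})$, as it does for their nonsmooth moments.

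Condition C6 supplies the control of the Taylor remainder that the original proof takes for granted. It is implied by the customary assumption that the derivative of $\bg$ has an integrable bound near $\bbeta_0$ (Newey and McFadden, 1994; Newey and Smith, 2004). Section 3.1 shows that some addition is unavoidable, but we do not claim that C6 is the weakest possible one.

\vspace{8mm}
\noindent{\Large\bf Appendix}

\medskip\noindent
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\bdelta\|_J^2=\bdelta^T\bJ\bdelta$. The conditions are as follows.

\begin{enumerate}
\item[C1.] $\Theta$ is compact, and $\bbeta_0$ is its only point at which $\E\bg(\bbeta,\bZ)=\bzero$.
\item[C2.] $\bSigma_1$ and $\bSigma_2$ are finite and positive definite.
\item[C3.] $\bA(\bbeta)$ is of class $C^2$ and is uniformly bounded together with its first two derivatives.
\item[C4.] $\bSigma_n(\bbeta)$ is of class $C^2$, and $\sup_V\|\bSigma_n(\bbeta)-\bSigma(\bbeta)\|=o_p(1)$ for a nonrandom function $\bSigma(\bbeta)$ that is continuous and positive definite at $\bbeta_0$.
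\item[C5.] $\bg_n(\bbeta)$ is of class $C^2$, and $\sup_V\|\bg_n(\bbeta)-\bg(\bbeta)\|=o_p(1)$ for a nonrandom function $\bg(\bbeta)$ that is continuous at $\bbeta_0$.
\item[C6.] There is an integrable $F(\bZ)$ such that $\|\bg(\bbeta,\bZ)-\bg(\bbeta_0,\bZ)\|\leq F(\bZ)\|\bbeta-\bbeta_0\|$ for all $\bbeta$ in some fixed neighborhood of $\bbeta_0$.
\end{enumerate}

Along a subsequence the convergence in C4 and C5 is almost sure, so $\bSigma(\bbeta)$ and $\bg(\bbeta)$ are uniform limits on $V$ of functions continuous on $\Theta$. They therefore extend continuously to the closure of $V$ without changing the suprema. So we may take $V$ compact and both limits continuous on it. For $\bbeta\in V$, the law of large numbers applied to the trace of $\bSigma_n(\bbeta)$ forces $\E\|\bg(\bbeta,\bZ)\|^2<\infty$, and hence $\bg(\bbeta)=\E\bg(\bbeta,\bZ)$.

\bigskip
\noindent{\em Proof of Theorem \ref{thm1}}.
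The limit (\ref{limit}) implies consistency and thus $\Pr(\hb\in V)\to1$. We prove the converse.

{\em Moments at $\bbeta_0$.} Let $\dot\bg(\bZ)$ be the derivative of $\bg(\cdot,\bZ)$ at $\bbeta_0$; by C6, $\|\dot\bg\|\leq F$. Since $\bY-\bmu(\bbeta_0)$ has mean zero given $\bX$, conditioning on $\bX$ removes the cross moment of $\bS$ and $\bPsi$, and also the term of $\dot\bg$ in which $\bD$ is differentiated. So, as in He et al.\ (2018), $\mathrm{Var}\{\bg(\bbeta_0,\bZ)\}=\bSigma_0$ and $\E\dot\bg=\bB$. With $\bz_n=\bg_n(\bbeta_0)$, the central limit theorem and the law of large numbers give
\[
n^{1/2}\bz_n\toD N(\bzero,\bSigma_0),\qquad \bSigma(\bbeta_0)=\bSigma_0,\qquad Q_n(\bbeta_0)=O_p(n^{-1}).
\]

{\em Consistency.} Since $\hb$ minimizes $Q_n$,
\begin{equation}\label{small}
\|\bg_n(\hb)\|^2\leq\|\bSigma_n(\hb)\|\,Q_n(\hb)\leq\|\bSigma_n(\hb)\|\,Q_n(\bbeta_0).
\end{equation}
The right side is $O_p(n^{-1})$ by C4, so $\bg(\hb)\toP\bzero$ by C5. On the compact set $V$ the continuous function $\bg$ vanishes only at $\bbeta_0$. Hence $\hb\toP\bbeta_0$.

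{\em Linearization.} Let $\bbeta_n=\bbeta_0+\bdelta_n$ be any random sequence with $\bdelta_n=o_p(1)$. Put $\rho_i(0)=0$ and, for small $r>0$,
\[
\rho_i(r)=\sup_{0<\|\bdelta\|\leq r}
\|\bg(\bbeta_0+\bdelta,\bZ_i)-\bg(\bbeta_0,\bZ_i)-\dot\bg(\bZ_i)\bdelta\|\big/\|\bdelta\|\leq2F(\bZ_i).
\]
By dominated convergence, $\E\rho_1(r)\to0$ as $r\to0$. By Markov's inequality, $n^{-1}\sum_i\rho_i(\|\bdelta_n\|)$ exceeds $\eta>0$ with probability at most $\Pr(\|\bdelta_n\|>r)+\E\rho_1(r)/\eta$, so it is $o_p(1)$. Together with $n^{-1}\sum_i\dot\bg(\bZ_i)\toP\bB$ and C4, this gives
\begin{equation}\label{linear}
\bg_n(\bbeta_n)=\bz_n+\bB\bdelta_n+o_p(1)\|\bdelta_n\|,\qquad
\bSigma_n(\bbeta_n)^{-1}=\bSigma_0^{-1}+o_p(1).
\end{equation}

{\em Comparison.} The least squares criterion $\oQ_n(\bbeta)=\|\bSigma_0^{-1/2}\{\bz_n+\bB(\bbeta-\bbeta_0)\}\|^2$ is minimized at
\[
\ob=\bbeta_0-\bJ^{-1}\bB^T\bSigma_0^{-1}\bz_n,
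\]
and $n^{1/2}(\ob-\bbeta_0)\toD N_p(\bzero,\bJ^{-1})$. By (\ref{linear}) and by Pythagoras' theorem, respectively,
\[
Q_n(\bbeta_n)=\oQ_n(\bbeta_n)+o_p(1)\big(\|\bz_n\|^2+\|\bdelta_n\|_J^2\big),\qquad
\oQ_n(\bbeta_n)=\oQ_n(\ob)+\|\bbeta_n-\ob\|_J^2 .
\]
Since $\|\bz_n\|^2+\|\bdelta_n\|_J^2\leq2\|\bbeta_n-\ob\|_J^2+O_p(n^{-1})$, these combine to
\begin{equation}\label{key}
Q_n(\bbeta_n)=\oQ_n(\ob)+\{1+o_p(1)\}\|\bbeta_n-\ob\|_J^2+o_p(n^{-1}).
\end{equation}
Apply (\ref{key}) to $\hb$ and to $\ob$. With probability tending to one $\ob\in\Theta$, and then
\[
0\geq Q_n(\hb)-Q_n(\ob)=\{1+o_p(1)\}\|\hb-\ob\|_J^2+o_p(n^{-1}).
\]
Therefore $\hb-\ob=o_p(n^{-1/2})$, which proves (\ref{limit}).
\qed

\noindent{\em Proof of Theorem \ref{thm2}}.
Let $\bxi_n=n^{1/2}\bSigma_0^{-1/2}\bz_n$, which is asymptotically standard normal, and let $\bP$ be the orthogonal projection onto the column space of $\bSigma_0^{-1/2}\bB$. By (\ref{key}) and $\hb-\ob=o_p(n^{-1/2})$,
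\begin{equation}\label{minimum}
nQ_n(\hb)=n\oQ_n(\ob)+o_p(1)=\bxi_n^T(\bI-\bP)\bxi_n+o_p(1).
\end{equation}
The same proof, with $\blambda$ as the parameter and $\bgamma$ held at $\bgamma_0$, gives (\ref{minimum}) for $\widetilde\bbeta$, with $\bP$ replaced by the projection $\bP_0$ onto the span of the last $p-p_1$ columns. The statistic is thus $\bxi_n^T(\bP-\bP_0)\bxi_n+o_p(1)$, and $\bP-\bP_0$ is an orthogonal projection of rank $p_1$.
\qed

The corollary and the counterexamples use the following uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4).
\begin{enumerate}
\item[(U)] If $a(\bbeta,\bZ)$ is continuous in $\bbeta$ on a compact set and $\E\sup_{\bbeta}\|a(\bbeta,\bZ)\|<\infty$, then $\E a(\bbeta,\bZ)$ is continuous and $\sup_{\bbeta}\|n^{-1}\sum_ia(\bbeta,\bZ_i)-\E a(\bbeta,\bZ)\|=o_p(1)$.
\end{enumerate}

\noindent{\em Proof of Corollary \ref{cor}}.
If $T_i=\sup_\Theta\|\bg(\bbeta,\bZ_i)\|$ is integrable, then $\max_{i\leq n}T_i=o_p(n)$, and so
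\[
\sup_\Theta\|\bSigma_n(\bbeta)\|\leq\Big(\max_{i\leq n}T_i\Big)\,\frac1n\sum_{i=1}^nT_i=o_p(n).
\]
Now (\ref{small}) gives $\bg_n(\hb)=o_p(1)$, and (U) with C1 gives $\hb\toP\bbeta_0$. The same holds for $\widetilde\bbeta$, so both theorems apply.

In case (a), $\bg(\bbeta,\bZ)$ is affine in $\bbeta$ and integrable at every point of $V$, so its intercept and slope are integrable. In case (b), $\bg(\bbeta,\bZ)$ and its derivative are bounded on $\Theta$ by a constant times $1+\|\bY\|$, which is integrable. In both cases C6 holds and $\E T_1<\infty$.
\qed

\vspace{8mm}
\noindent{\Large\bf References}

\begin{description}
\item Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. {\it Econometrica}, {\bf 67}, 1341--1383.

\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. {\it Econometrica}, {\bf 50}, 1029--1054.

\item Hansen, L. P., Heaton, J. and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. {\it Journal of Business and Economic Statistics}, {\bf 14}, 262--280.

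\item He, J., Duan, X., Zhang, S. and Li, H. (2018). Estimation of marginal model with subgroup auxiliary information. arXiv:1806.03087.

\item Liang, K. Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. {\it Biometrika}, {\bf 73}, 13--22.

\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In {\it Handbook of Econometrics}, Vol.~IV, 2111--2245. Amsterdam: Elsevier.

\item Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. {\it Econometrica}, {\bf 72}, 219--255.

\item Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. {\it Econometrica}, {\bf 57}, 1027--1057.

\item Pilla, R. S. and Loader, C. (2005). On large-sample estimation and testing via quadratic inference functions for correlated data. arXiv:math/0505360.

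\item Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. {\it Biometrika}, {\bf 87}, 823--836.
\end{description}

\end{document}
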